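# Can Differentially-Private Counting Queries Require Obfuscation?

Claude

*Autonomous unpublished manuscript*

### Abstract

We study how much cryptography a differentially-private task can require. Goyal, Khurana, Mironov, Pandey and Sahai [ICALP 2016] showed that some two-party tasks require oblivious transfer. To our knowledge, no achievable privacy task has since been shown to require a stronger primitive.

We ask: *Is there a differentially-private task that is equivalent to indistinguishability obfuscation (iO)?* We show that publishing approximate answers to counting queries can be such a task, even for a trusted server. Assuming perfectly binding commitments and perfectly sound non-interactive witness-indistinguishable proofs, we prove:

- *When the assumptions, the privacy guarantee and the obfuscator are all sub-exponentially secure,* one explicit family of counting queries has an efficient computationally private sanitizer if and only if iO exists.
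- *With polynomial security,* all families in a class that we call certified histograms have such sanitizers if and only if, for every proof system, circuits with a short proof of equivalence can be obfuscated.

Obfuscation follows even from a sanitizer that has $\epsilon=O(\log k)$, uses any polynomial number of rows, and answers each query with error below $1/2$ with probability $2/3$. Both equivalences extend to semi-honest two-party protocols. From commitments alone, we also give a family for which a sanitizer on at most $k^{1/5}$ rows implies semi-honest oblivious transfer. Here $k$ is the security parameter. Our query families are built from cryptographic tools and are not natural statistics.

**Keywords and phrases** Differential Privacy, Counting Queries, Indistinguishability Obfuscation, Oblivious Transfer, Traitor Tracing

## 1 Introduction

Differential privacy asks for much less than cryptographic secrecy. It protects one record at a time, and it lets that record change the probability of an event by a factor $e^\epsilon$. A secret shared by all records may be published outright. One might therefore expect differentially-private computation to need little cryptography.

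Goyal, Khurana, Mironov, Pandey and Sahai [17] showed that this expectation fails when the data is distributed. An optimally accurate two-party protocol for XOR implies oblivious transfer (OT). Later work reached the same conclusion from lower accuracy [21] and for the inner product [23].

There is a reason why these results stop at OT. With OT, the parties can emulate any efficient trusted server [14], and for all of these tasks the server only has to add noise. A task that calls for more than OT must therefore call for it already in the client-server setting. In that setting, strong cryptography has been used to prove that tasks are infeasible [6, 10, 29] and as a tool for solving them [7, 13]. Neither use shows that it is needed. This leaves the following question:

> *Is there an achievable differentially-private task, every efficient solution of which yields general-purpose obfuscation?*

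We answer it affirmatively under standard assumptions with sub-exponential security. The task is of the most common kind in differential privacy: publish a summary of a database from which counting queries can be answered approximately. There is no promise on the database.

### 1.1 Our Contribution

A *sanitizer* is an efficient mechanism that outputs such a summary. We call it *non-trivial* if it answers each query with error below $1/2$ with probability at least $2/3$. The constant answer $1/2$ already has error at most $1/2$. As in [17], privacy means indistinguishability-based computational differential privacy (IND-CDP) [31]. Our reductions therefore also apply to statistically private sanitizers with a correspondingly small additive term.

Our query families are *certified histograms*. Informally, a row holds a specification, a program, and a certificate that the program meets the specification. A query asks what fraction of the rows hold a certified program for specification $p$ that accepts input $z$. All certified programs for $p$ compute the same function, so the answers depend only on how many valid rows carry each specification. Statistically, this is as easy as releasing a histogram.

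The first two theorems assume perfectly binding commitments and perfectly sound non-interactive witness-indistinguishable proofs (NIWIs). Both follow from the decisional linear assumption in verifiable bilinear groups [20].

▶ **Informal Theorem 1.** *Assume sub-exponentially secure commitments and NIWIs. There is a certified histogram $\mathcal Q^*$ such that sub-exponentially secure iO exists if and only if $\mathcal Q^*$ has a non-trivial, sub-exponentially IND-CDP sanitizer, for some $\epsilon=O(\log k)$ and some polynomial number of rows.*

▶ **Informal Theorem 2.** *Assume polynomially secure commitments and NIWIs. Every certified histogram has a non-trivial IND-CDP sanitizer with $\epsilon=O(\log k)$ if and only if, for every proof system, there is an obfuscator that makes circuits with a short proof of equivalence indistinguishable.*

Our obfuscators are correct on all inputs except with probability $2^{-k}$. In the converse direction, obfuscation gives any constant $\epsilon>0$ and, on $m$ rows, error $O(k/m)$ in the first theorem and $O(\log^2k/m)$ in the second. So barely useful sanitizers imply very accurate ones. Sub-exponentially secure iO is known from well-studied assumptions [26], under which these sanitizers exist.

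Both theorems also hold for semi-honest two-party protocols. In particular, a sub-exponentially private protocol for $\mathcal Q^*$ based on OT, commitments and NIWIs would base iO on those primitives.

Without NIWIs, the conclusion of [17] still holds for a single trusted server, provided that it needs few rows.

▶ **Informal Theorem 3.** *Assume polynomially secure commitments. There is a certified histogram for which any non-trivial IND-CDP sanitizer with $\epsilon=O(\log k)$ and at most $k^{1/5}$ rows implies two-message semi-honest OT.*

### 1.2 Related Work

Accuracy gaps between the two-party and client-server settings were proved in [18, 30]. Closing them requires one-way functions [18], and for Boolean functions cannot be done with key agreement in a black-box way [27]. For XOR with advantage $\Omega(\epsilon^2)$, Haitner et al. derived infinitely-often key agreement [24] and then OT [21]. For the inner product of $n$-bit vectors, error $o(\sqrt n)$ implies key agreement [22], and error $O(n^{1/6})$ implies OT [23]. These results concern natural functions and need no auxiliary assumption. Ours gives up both features and reaches obfuscation.

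In the client-server setting, Groce, Katz and Yerukhimovich [19] identified barriers to using cryptography. Bun, Chen and Vadhan [7] separated efficient computational privacy from efficient statistical privacy using witness-indistinguishable proofs. Ghazi et al. [13] separated the two notions outright, under assumptions that include a form of differing-inputs obfuscation. These separations show that cryptography suffices for certain tasks, and do not derive obfuscation from a mechanism.

Dwork et al. [10] showed that traitor tracing rules out efficient sanitizers for some query families. Stronger impossibility results were obtained from iO [6, 29] and from one-way functions [28]. The works of Kowalczyk, Malkin, Ullman and Zhandry [29] and of Kowalczyk, Malkin, Ullman and Wichs [28] are technically the closest to ours. From them we take the second-moment argument showing that security for two ciphertexts suffices for linear tracing [4]. From [28] we also take the use of bounded functional encryption [16] for this purpose. Our new step is to apply tracing to a family that *can* be sanitized, where it proves the security of a construction.

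We borrow several other ideas:

- Checking a consistency proof and then decrypting with one of several keys comes from [11, 32].
- Replacing zero knowledge by NIWIs and a majority vote comes from verifiable functional encryption [2].
- Obfuscation for provably equivalent circuits was studied by Jain and Jin [25]. We do not require their succinctness.
- Section 4 uses the standard thresholded histogram (see [8]), in a manner similar to [7].
- Section 5 uses the Boneh–Shaw fingerprinting code [5] to build a form of witness encryption [12]. Fingerprinting codes were used for privacy lower bounds in [9].

### 1.3 Technical Overview

Suppose that every row of a database holds a program for one function. A summary of that database is again a program for the function, and we would like it to be an obfuscation. But an obfuscator is given just one circuit $C$. If it copies $C$ into all rows, the sanitizer may simply publish $C$.

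So we keep $C$ out of the database and place an encryption of it in the *query*. Row $i$ holds its own decryption key. On a query $(ct,x)$, the row decrypts $ct$ and runs the resulting circuit on $x$. The obfuscation of $C$ is a summary $S$ of this database together with an encryption of $C$.

To compare equivalent circuits $C_0$ and $C_1$, consider ciphertexts that decrypt to $C_1$ for rows $1,\dots,t$ and to $C_0$ for the others. If an adversary distinguishes the two obfuscations, then with the help of $S$ it distinguishes threshold $i-1$ from threshold $i$, for some $i$.

Whether a given $S$ helps in this way can be tested efficiently, by sampling fresh ciphertexts. A summary computed without row $i$ passes the test with negligible probability. Differential privacy multiplies this probability by at most $e^\epsilon$, up to a negligible additive term, so the true summary also passes with negligible probability.

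The proof in [17] likewise converts differential privacy into cryptographic security by applying it to an efficiently checkable event. There, optimal accuracy is needed to use up the factor $e^\epsilon$. Our event has negligible probability, so that factor is harmless and any non-trivial accuracy will do.

As described, the argument proves too much. It never used the equivalence of $C_0$ and $C_1$, so it shows that no sanitizer exists. To obtain an achievable task, we make each query prove that its circuits are equivalent and each row prove that its key is well formed. All valid rows then agree on all queries, and obfuscation yields a sanitizer.

These proofs must be perfectly sound and must not expose the master key. We run five copies of the encryption scheme and prove with a NIWI that four are well formed. Any row and any query then share three good copies, which is a majority. The security proof can still leave any one copy out of all witnesses.

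## 2 Preliminaries

**Notation.** All algorithms receive $1^k$, and statements are for all sufficiently large $k$. We write $[m]=\{1,\dots,m\}$ and identify $k$-bit strings with integers.

A *security level* $\mathcal T$ is either the polynomial level $\{k^c:c\in\mathbb N\}$ or a sub-exponential level $\{2^{ck^\gamma}:c\in\mathbb N\}$, for a constant $0<\gamma\le 1/2$. At level $\mathcal T$:

- a circuit family is *feasible* if it has size $O(T)$ for some $T\in\mathcal T$;
- a function $\nu$ is *negligible* if $\nu T\to0$ for every $T\in\mathcal T$;
- $X\approx Y$ means that every feasible distinguisher has negligible advantage.

"Sub-exponentially secure" means secure at some sub-exponential level. Security is preserved when $\gamma$ decreases. Honest algorithms always run in polynomial time.

Distinguishers are non-uniform, so we may choose the worst instance for each $k$. Thus, for each size bound, one negligible function bounds the advantage on all instances. We use this when averaging over instances and when summing over hybrids.

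### 2.1 Cryptographic Tools

We refer to the following four primitives as *the tools*.

- A non-interactive *commitment* $\mathsf{Com}(s;r)$. It is computationally hiding, and $\mathsf{Com}(s;r)=\mathsf{Com}(s';r')$ implies $s=s'$.
- A *NIWI* for NP [20]. This is a one-message proof without setup, with a deterministic verifier and perfect completeness. False statements have no accepting proof. Proofs of one statement made from different witnesses are indistinguishable.
- *Symmetric encryption*, secure under chosen-plaintext attack and correct for all keys and coins.
- *Garbled circuits* [1, 33]. Garbling a circuit $\Phi$ gives a garbled circuit and two labels per input wire. For all coins, the garbled circuit and the labels of $x$ evaluate to $\Phi(x)$. Together they can be simulated from $\Phi$ and $\Phi(x)$.

The last two follow from one-way functions, and hence from commitments. So if commitments and NIWIs exist with polynomial or sub-exponential security, then so do all the tools.

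A *message* is a triple $\mu=(A,B,t)$ of $k$-bit strings. For $i\in\{0,1\}^k$, let $g_i(\mu)=B$ if $i\le t$, and $g_i(\mu)=A$ otherwise.

▶ **Lemma 1** (Linear Broadcast Encryption). *Suppose that the tools are secure at level $\mathcal T$. There are polynomial-time algorithms $\mathsf{Key}$, $\mathsf{Enc}$ and a deterministic $\mathsf{Dec}$, with a master key $\sigma\in\{0,1\}^{\mathrm{poly}(k)}$, such that:*

1. *For all $\sigma,i,\mu$ and all coins, $\mathsf{Dec}(\mathsf{Key}(\sigma,i),\mathsf{Enc}(\sigma,\mu))=g_i(\mu)$.*
2. *Let $I$ be any set of polynomially many indices. Suppose that $g_i(\mu_1)=g_i(\mu_1')$ and $g_i(\mu_2)=g_i(\mu_2')$ for all $i\in I$. Then for uniform $\sigma$,*
$$\big((\mathsf{Key}(\sigma,i))_{i\in I},\mathsf{Enc}(\sigma,\mu_1),\mathsf{Enc}(\sigma,\mu_2)\big)\approx\big((\mathsf{Key}(\sigma,i))_{i\in I},\mathsf{Enc}(\sigma,\mu_1'),\mathsf{Enc}(\sigma,\mu_2')\big).$$

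The lengths of keys and ciphertexts do not depend on $|I|$. The lemma is essentially known [16, 28]. We prove it in Appendix A because we need correctness for maliciously chosen keys and coins.

### 2.2 Obfuscation

We describe single-output circuits by strings $C\in\{0,1\}^k$, padding shorter descriptions. For $x\in\{0,1\}^k$, $C(x)$ is the output of $C$ on the prefix of $x$ that it reads. Malformed descriptions compute zero. We write $C_0\equiv C_1$ if the two functions are equal.

A *proof system* is a polynomial-time predicate $V(C_0,C_1,\pi)$ on triples of $k$-bit strings that accepts only if $C_0\equiv C_1$. Longer circuits and proofs are handled by increasing $k$.

▶ **Definition 2** (Obfuscation, cf. [3, 25]). Let $O$ be a PPT algorithm that, on input $C\in\{0,1\}^k$, outputs a circuit computing the same function with probability at least $1-2^{-k}$. It is a *$V$-obfuscator* if $O(C_0)\approx O(C_1)$ whenever $V(C_0,C_1,\pi)=1$ for some $\pi$. It is an *indistinguishability obfuscator* if this holds whenever $C_0\equiv C_1$.

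### 2.3 Differential Privacy

In a *family of counting queries*, rows and queries are strings of fixed polynomial lengths in $k$. The value $q(d)\in\{0,1\}$ of query $q$ on row $d$ is computable in polynomial time. For a database $D=(d_1,\dots,d_m)$, let $q(D)=\frac1m\sum_i q(d_i)$. Databases are *adjacent* if they differ in at most one row.

▶ **Definition 3** (Sanitizer). Let $m=m(k)$ be polynomially bounded and efficiently computable. A *sanitizer* is a PPT algorithm $M$ that maps a database of $m$ rows to a circuit $S$, which maps queries to rational numbers.

- It is *non-trivial* if $\Pr[\,|S(q)-q(D)|<1/2\,]\ge2/3$ for every $D$ and $q$.
- It has *error $\alpha$* if, for every $D$, $\max_q|S(q)-q(D)|\le\alpha$ except with negligible probability.

▶ **Definition 4** ($\epsilon$-IND-CDP [31]). $M$ is *$\epsilon$-IND-CDP at level $\mathcal T$* if for every feasible $\mathcal A$ there is a negligible $\delta$ such that, for all adjacent $D,D'$,
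$$\Pr[\mathcal A(M(D))=1]\le e^\epsilon\Pr[\mathcal A(M(D'))=1]+\delta(k).$$

▶ **Definition 5** (Certified Histogram). Let $R(p,w)$ and $F(p,w,z)$ be polynomial-time predicates such that
$$R(p,w)=R(p,w')=1\quad\Longrightarrow\quad F(p,w,z)=F(p,w',z)\ \text{ for all }z.\tag{1}$$
A row is a pair $(p,w)$. It has *type* $p$, and it is *valid* if $R(p,w)=1$. The query $(p,z)$ has value $F(p,w,z)$ on a valid row $(p,w)$ of type $p$, and value $0$ on every other row. We call such a family a *certified histogram*.

## 3 Obfuscation Reduces to Non-Trivial IND-CDP Sanitizers

▶ **Theorem 6.** *Suppose that the tools are secure at level $\mathcal T$. For every proof system $V$ there is a certified histogram $\mathcal Q_V$, depending only on $V$ and the tools, with the following property. If $\mathcal Q_V$ has a non-trivial sanitizer, on any polynomial number of rows, that is $\epsilon$-IND-CDP at level $\mathcal T$ with $\epsilon=O(\log k)$, then there is a $V$-obfuscator secure at level $\mathcal T$.*

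**Proof.** We define the family, construct the obfuscator, and prove it secure.

**The family.** A type is a tuple $p=(p_1,\dots,p_5)$ of strings, each as long as a commitment to a master key. Define two NP languages.

- $(p,i,sk_1,\dots,sk_5)\in L_{\rm row}$ if there is a set $J\subset[5]$ of size $4$ such that, for each $j\in J$, there are a master key $\sigma_j$ and coins for which $p_j=\mathsf{Com}(\sigma_j)$ and $sk_j=\mathsf{Key}(\sigma_j,i)$.
- $(p,ct_1,\dots,ct_5)\in L_{\rm qry}$ if there are $C_0,C_1,\pi$ and a set $J\subset[5]$ of size $4$ satisfying two conditions. First, $C_0=C_1$ or $V(C_0,C_1,\pi)=1$. Second, for each $j\in J$ there are $\sigma_j$, a message $\mu_j\in\{C_0,C_1\}^2\times\{0,1\}^k$, and coins for which $p_j=\mathsf{Com}(\sigma_j)$ and $ct_j=\mathsf{Enc}(\sigma_j,\mu_j)$.

Write $w=(i,sk_1,\dots,sk_5,\Pi)$. Let $R(p,w)=1$ if and only if $\Pi$ is an accepting NIWI for the corresponding statement of $L_{\rm row}$.

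Write $z=(Z,x)$, where $Z=(ct_1,\dots,ct_5,\Pi')$ and $x\in\{0,1\}^k$. If $\Pi'$ is not an accepting NIWI for the corresponding statement of $L_{\rm qry}$, let $F(p,w,z)=0$. Otherwise, run the five circuits $\mathsf{Dec}(sk_j,ct_j)$ on $x$ and let $F(p,w,z)$ be the majority output. A failed decryption counts as the zero circuit.

▶ **Claim 7.** *$R$ and $F$ satisfy (1).*

**Proof.** If $\Pi'$ is rejected, all rows give $0$. Otherwise, by perfect soundness, the statement for $L_{\rm qry}$ has a witness. Fix one, with circuits $C_0\equiv C_1$ and set $J'$.

Let $(p,w)$ be any valid row, and let $J$ be the set in a witness for its statement. For $j\in J\cap J'$, perfect binding forces both witnesses to use the same $\sigma_j$. By Lemma 1(1), $\mathsf{Dec}(sk_j,ct_j)\in\{C_0,C_1\}$. Since $|J\cap J'|\ge3$, we get $F(p,w,z)=C_0(x)$, which does not depend on $w$. ◀

**The obfuscator.** Let $M$ be the sanitizer and $m<2^k$ its number of rows. On input $C$, the basic obfuscator $O_0$ proceeds as follows. All its proofs use $J=\{1,2,3,4\}$.

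1. Sample uniform $\omega=(\sigma_j,r_j)_{j\in[5]}$ and set $p_j=\mathsf{Com}(\sigma_j;r_j)$.
2. For each $i\in[m]$, form $w_i$ from $i$, five fresh keys $\mathsf{Key}(\sigma_j,i)$, and a NIWI.
3. Let $D=((p,w_1),\dots,(p,w_m))$ and sample $S\leftarrow M(D)$.
4. Form $Z$ from five fresh ciphertexts $\mathsf{Enc}(\sigma_j,(C,C,0))$ and a NIWI whose witness has $C_0=C_1=C$.
5. Output the circuit that accepts $x$ if and only if $S(p,(Z,x))>1/2$.

**Correctness.** The query $(p,(Z,x))$ has value $C(x)$ on every row of $D$, and it is chosen independently of the coins of $M$. So for each $x$, the output of $O_0$ is correct with probability at least $2/3$.

Let $O$ output the majority of $36k+1$ independent runs of $O_0$. By Hoeffding's inequality, it errs on a given $x$ with probability at most $e^{-2k}$. It is therefore correct on all $x$ with probability at least $1-2^{-k}$.

**Security.** By a hybrid argument, it suffices to prove $O_0$ secure. Fix $C_0,C_1,\pi$ accepted by $V$, and a feasible distinguisher $\mathcal A$ that receives $(p,S,Z)$.

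Let $\vec\mu$ be a vector of five messages in $\{C_0,C_1\}^2\times\{0,1\}^k$. Given $\omega$, let $Z(\vec\mu)$ consist of fresh ciphertexts $\mathsf{Enc}(\sigma_j,\mu_j)$ and a NIWI whose witness uses $(C_0,C_1,\pi)$ and $J=\{1,2,3,4\}$. By witness indistinguishability, the triple produced by $O_0(C_b)$ is indistinguishable from $(p,S,Z(\vec\mu))$ with every $\mu_j=(C_b,C_b,0)$.

Move the five coordinates of $\vec\mu$, one after another, along the path
$$(C_0,C_0,0),\ (C_0,C_1,0),\ (C_0,C_1,1),\ \dots,\ (C_0,C_1,m),\ (C_1,C_1,0).$$
This takes $5(m+2)$ steps, so it suffices to bound the advantage of $\mathcal A$ in one step, from $\vec\mu$ to $\vec\mu'$. These vectors differ in one coordinate $j$. Moreover, there is an index $i^*\in[m]$ such that
$$g_i(\mu_j)=g_i(\mu'_j)\quad\text{for all } i\in[m]\setminus\{i^*\}.\tag{2}$$

For fixed $\omega$ and $S$, define
$$G(\omega,S)=\Pr[\mathcal A(p,S,Z(\vec\mu))=1]-\Pr[\mathcal A(p,S,Z(\vec\mu'))=1].$$
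The advantage in this step is at most $\mathbb E\,|G(\omega,M(D))|$. Let $D'$ be $D$ with row $i^*$ replaced by the all-zero string.

▶ **Claim 8.** *$\beta:=\mathbb E\,[G(\omega,M(D'))^2]$ is negligible.*

**Proof.** For $\vec a,\vec b\in\{\vec\mu,\vec\mu'\}$, consider the distribution of $(p,D',Z(\vec a),Z(\vec b))$, where the last two components are sampled independently given $\omega$. We show that these four distributions are indistinguishable.

First, generate all $m+1$ NIWIs from witnesses with $J=[5]\setminus\{j\}$. These witnesses are valid because all five copies are honestly generated, so the change is undetectable.

The opening $r_j$ is now used only in $p_j$. By hiding, we may replace $p_j$ by a commitment to the zero string. The witnesses remain valid.

The resulting distribution can be sampled efficiently from the keys $\mathsf{Key}(\sigma_j,i)$ for $i\in[m]\setminus\{i^*\}$ and the two ciphertexts $\mathsf{Enc}(\sigma_j,a_j)$ and $\mathsf{Enc}(\sigma_j,b_j)$. By (2) and Lemma 1(2), the four choices of $(\vec a,\vec b)$ are indistinguishable.

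Now sample a single $S\leftarrow M(D')$. Let $P(\vec a,\vec b)$ be the probability that $\mathcal A$ accepts both $(p,S,Z(\vec a))$ and $(p,S,Z(\vec b))$. This test is feasible, so the four values of $P$ differ negligibly. Expanding the square gives
$$\beta=P(\vec\mu,\vec\mu)-P(\vec\mu,\vec\mu')-P(\vec\mu',\vec\mu)+P(\vec\mu',\vec\mu'),$$
which is negligible. ◀

▶ **Claim 9.** *$\mathbb E\,|G(\omega,M(D))|$ is negligible.*

**Proof.** Fix $T\in\mathcal T$. Let $\mathcal B_\omega$ be the following test, which has $\omega,C_0,C_1,\pi,\vec\mu,\vec\mu'$ as advice. On input $S$, it uses $O(kT^2)$ samples to estimate $G(\omega,S)$ within $1/T$, with failure probability at most $2^{-k}$. It accepts if the estimate has absolute value at least $2/T$. This test is feasible.

By Markov's inequality,
$$\Pr[\mathcal B_\omega(M(D'))=1]\le\Pr\big[|G(\omega,M(D'))|\ge1/T\big]+2^{-k}\le T^2\beta+2^{-k}.$$
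For every fixed $\omega$ and $D$, the databases $D$ and $D'$ are adjacent. Applying Definition 4 to $\mathcal B_\omega$ and averaging gives
$$\Pr[\mathcal B_\omega(M(D))=1]\le e^\epsilon(T^2\beta+2^{-k})+\delta$$
for a negligible $\delta$. Whenever $|G|\ge 3/T$, the test accepts except with probability $2^{-k}$. Since $|G|\le1$,
$$\mathbb E\,|G(\omega,M(D))|\le \frac3T+e^\epsilon(T^2\beta+2^{-k})+\delta+2^{-k}.$$
The factor $e^\epsilon$ is polynomially bounded. By Claim 8, the right side is at most $4/T$ for large $k$. This holds for every $T\in\mathcal T$, which proves the claim. ◀

Summing over the $5(m+2)$ steps gives $O_0(C_0)\approx O_0(C_1)$, and proves the theorem. ◀

At a sub-exponential level, one fixed proof system suffices, by the standard hybrid over inputs.

▶ **Corollary 10.** *Suppose that the tools are sub-exponentially secure. There is a certified histogram $\mathcal Q^*$ for which any non-trivial sanitizer that is $O(\log k)$-IND-CDP at a sub-exponential level implies sub-exponentially secure iO.*

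**Proof.** For $C\in\{0,1\}^s$, let $E[C]$ be the circuit that evaluates $C$ on $s$-bit inputs. For $C_0,C_1\in\{0,1\}^s$ and $0\le t\le2^s$, let $H_t$ be the circuit that outputs $C_1(x)$ if $x<t$, and $C_0(x)$ otherwise.

Given the proof $(C_0,C_1,t)$, let $V^*$ accept the following pairs, padded to a common length:

- $(E[C_0],H_0)$ and $(H_{2^s},E[C_1])$;
- $(H_t,H_{t+1})$, provided that $t<2^s$ and $C_0(t)=C_1(t)$.

This is a proof system. Put $\mathcal Q^*=\mathcal Q_{V^*}$. Take an exponent $\gamma$ at which both the tools and the sanitizer are secure. Theorem 6 gives a $V^*$-obfuscator $O$ at that level.

To obfuscate $C\in\{0,1\}^s$, run $O(E[C])$ with parameter $k=s^c$. Here $c\ge1/\gamma$ is an integer large enough that the circuits and proofs above fit in $k$ bits. If $C_0\equiv C_1$, then $E[C_0]$ and $E[C_1]$ are joined by $2^s+2\le 2^{k^\gamma}+2$ accepted pairs. A negligible function remains negligible at this level when multiplied by $2^{k^\gamma}+2$. Since $k\ge s$, the obfuscator is sub-exponentially secure in $s$. ◀

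## 4 Accurate IND-CDP Sanitizers Reduce to Obfuscation

▶ **Theorem 11.** *For every certified histogram $\mathcal Q$ there is a proof system $V_{\mathcal Q}$ with the following property. Suppose that there is a $V_{\mathcal Q}$-obfuscator at level $\mathcal T$. Let $\epsilon>0$ be a rational constant, and let $\tau\le\mathrm{poly}(k)$ be an efficiently computable integer with $e^{-\epsilon\tau/2}$ negligible. Then for every polynomial $m$, $\mathcal Q$ has a sanitizer with error $2\tau/m$ that is $\epsilon$-IND-CDP at level $\mathcal T$.*

**Proof.** Let $C_{p,w}$ be the circuit $z\mapsto F(p,w,z)$. Given the proof $(1^k,p,w,w')$, let $V_{\mathcal Q}$ accept $(C_{p,w},C_{p,w'})$ if $R(p,w)=R(p,w')=1$. Circuits and proofs are padded to a fixed polynomial length, at least $k$. By (1), this is a proof system. Let $O$ be its obfuscator.

Let $n_p$ be the number of valid rows of type $p$. For each $p$ with $n_p\ge1$, in lexicographic order, the sanitizer $M$ does the following.

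1. Sample an integer $\eta_p\in[-\tau,\tau]$ with probability proportional to $e^{-\epsilon|\eta_p|/2}$, and set $\tilde n_p=n_p+\eta_p$.
2. If $\tilde n_p>\tau$, list $(p,\tilde n_p,O(C_{p,w}))$, where $(p,w)$ is the first valid row of type $p$.

The summary answers $(p,z)$ with $\tilde n_p/m$ times the output of the listed circuit on $z$, or with $0$ if $p$ is not listed. The noise can be sampled efficiently, on the same support, within statistical distance $2^{-k}$. This affects privacy only by a negligible additive term.

**Accuracy.** All listed circuits are correct except with probability $m2^{-k}$. In that case, by (1), the error on a listed type is at most $\tau/m$. An unlisted type has $n_p\le2\tau$, so its error is at most $2\tau/m$.

**Privacy.** Let $M^*$ be the inefficient variant of $M$ that uses the lexicographically first string $w$ with $R(p,w)=1$, whether or not it occurs in the database.

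The output of $M^*$ is a randomized function of the vector obtained by adding independent noise to the counts of *all* types. This is because a type with $n_p=0$ never passes the threshold. Replacing one row changes at most two counts, each by one. For each such count, the likelihood ratio is at most $e^{\epsilon/2}$, except at one endpoint of probability at most $e^{-\epsilon\tau/2}$. So $M^*$ is statistically $(\epsilon,2e^{-\epsilon\tau/2})$-differentially private.

For a fixed database and fixed noise, $M$ and $M^*$ differ in at most $m$ obfuscations, each of a pair accepted by $V_{\mathcal Q}$. The first witnesses can be given to the reduction as advice. Hence $M(D)\approx M^*(D)$ for every $D$, and $M$ is $\epsilon$-IND-CDP. ◀

We can now state the two equivalences.

▶ **Corollary 12.** **(a)** *If the tools are sub-exponentially secure, the following are equivalent.*

1. *Sub-exponentially secure iO exists.*
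2. *$\mathcal Q^*$ has a non-trivial sanitizer that is $O(\log k)$-IND-CDP at some sub-exponential level.*
3. *At some sub-exponential level, every certified histogram has an $\epsilon$-IND-CDP sanitizer with error $2k/m$, for every constant $\epsilon>0$ and polynomial $m$.*

**(b)** *If the tools are polynomially secure, the following are equivalent at the polynomial level.*

1. *Every proof system $V$ has a $V$-obfuscator.*
2. *Every certified histogram has a non-trivial $O(\log k)$-IND-CDP sanitizer.*
3. *Every certified histogram has an $\epsilon$-IND-CDP sanitizer with error $2\lceil\log^2k\rceil/m$, for every constant $\epsilon>0$ and polynomial $m$.*

**Proof.** Theorem 11 gives $1\Rightarrow3$, with $\tau=k$ in (a) and $\tau=\lceil\log^2k\rceil$ in (b). Taking $m=6k$ gives $3\Rightarrow2$. Finally, $2\Rightarrow1$ is Corollary 10 in (a) and Theorem 6 in (b). ◀

## 5 Oblivious Transfer Reduces to Sanitizers on Few Rows

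This section works at the polynomial level and does not use NIWIs. We need Yao's XOR lemma [15] in the following form. Suppose that polynomial-size circuits predict a bit $b$ from a jointly distributed string $Y$ with probability at most $3/4$. Then, given $k$ independent copies of $Y$, they predict the XOR of the corresponding bits with only negligible advantage.

▶ **Theorem 13.** *Suppose that perfectly binding commitments exist. There is a certified histogram for which any non-trivial $O(\log k)$-IND-CDP sanitizer on $m\le k^{1/5}$ rows implies two-message semi-honest OT.*

**Proof.** A type consists of $k$ *blocks* $(y_j,d_j)$, each a pair of strings as long as a bit commitment. A row is valid if it contains, for every $j$, either an opening of $d_j$ or an opening of $y_j$ to $0$. For $z=(j,u)$, let $F=1$ if and only if $u$ opens $y_j$ to $1$ and the row opens $d_j$ to $1$.

If $u$ does not open $y_j$ to $1$, all rows give $0$. If it does, then by binding every valid row must open $d_j$, and all open it to the same bit. So (1) holds.

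**Encrypting to a commitment.** A *random block* consists of $y_j=\mathsf{Com}(0;r_j)$, $d_j=\mathsf{Com}(b_j)$ for a uniform bit $b_j$, and a secret uniform threshold $t_j\in\{0,\dots,m\}$. To encrypt a bit $b$ to a commitment $y$:

1. Choose $j^*\in[k]$ uniformly. Set $y_{j^*}=y$, $d_{j^*}=\mathsf{Com}(b)$ and $t_{j^*}=m$. Let the other blocks be random, and let $p$ be the resulting type.
2. Form $D$ by giving row $i$ the opening of $d_j$ if $i\le t_j$, and $r_j$ otherwise.
3. Output $(p,S,j^*)$, where $S\leftarrow M(D)$.

No opening of $y$ is needed. Anyone holding an opening $u$ of $y$ to $1$ recovers $b$ with probability at least $2/3$, by rounding $S(p,(j^*,u))$.

▶ **Claim 14.** *Let $y=\mathsf{Com}(0;r)$, with $r$ and $b$ uniform. Given $r$ and an encryption of $b$ to $y$, a polynomial-size circuit $\mathcal A$ guesses $b$ with probability at most $\frac12+3k^{-1/20}$.*

**Proof.** Consider the experiment in which all $k$ blocks are random. Let $X_j$ indicate that $\mathcal A(p,S,j,r_j)=b_j$, and put
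$$a_t=\frac1k\sum_j\Pr[X_j=1\mid t_j=t].$$
The probability to be bounded is $a_m$. When $t_j=0$, no row uses the opening of $d_j$, so hiding gives $a_0\le\frac12+\mathsf{negl}(k)$.

Fix $i\in[m]$. Let $s_j$ be $1$ if $t_j=i$, $-1$ if $t_j=i-1$, and $0$ otherwise. The score $\Sigma=\sum_js_jX_j$ has expectation $k(a_i-a_{i-1})/(m+1)$.

Suppose that row $i$ is replaced by the zero string before $M$ is run. The other rows do not depend on the signs of the nonzero $s_j$. Conditioned on everything else, these signs are uniform and independent. By Hoeffding's inequality,
$$\Pr[\Sigma\ge k^{0.55}]\le\exp(-k^{0.1}/2).$$

For fixed blocks, the event $\Sigma\ge k^{0.55}$ is a polynomial-size test on $S$. By privacy, it also has negligible probability when row $i$ is present. Hence $\mathbb E\,\Sigma\le k^{0.55}+\mathsf{negl}(k)$. Summing over $i$,
$$a_m-a_0\le m(m+1)k^{-0.45}+\mathsf{negl}(k)\le2k^{-1/20}+\mathsf{negl}(k).\qquad◀$$

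**Amplification.** Encrypt the same bit $\lceil\log^2k\rceil$ times to the same $y$, and decrypt by majority. The decryption error becomes negligible. By a hybrid argument, the advantage in Claim 14 is still $o(1)$.

To encrypt a bit $x$ to a vector of $k$ commitments, encrypt an independent uniform bit to each commitment in this way, and append the XOR of $x$ with these $k$ bits. Openings to $1$ reveal $x$. If the commitments are independent commitments to $0$, the XOR lemma shows that $x$ is hidden even given their openings.

**The protocol.** The receiver, with choice bit $e$, sends two vectors of commitments. Vector $e$ commits to ones, and vector $1-e$ commits to zeros. The sender encrypts $x_0$ to vector $0$ and $x_1$ to vector $1$. The receiver decrypts $x_e$, and $x_{1-e}$ is hidden from it. The bit $e$ is hidden from the sender by the hiding of the commitments. ◀

The hypothesis of Theorem 13 is achievable: given iO, Theorem 11 supplies such a sanitizer with $m=5\lceil\log^2k\rceil$.

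## 6 Conclusion and Open Problems

### 6.1 Extension to Two-Party Protocols

In the model of [17], each of two semi-honest parties holds half of the rows, and both obtain the same output, here a summary of the joint database. Each party's view must be IND-CDP in the other party's rows.

▶ **Corollary 15.** *Both parts of Corollary 12 remain true when sanitizers are replaced by efficient two-party protocols on an even number of rows.*

**Proof.** Running both parties and outputting their summary turns a protocol into a sanitizer with the same accuracy. It is private because a changed row belongs to one party, and the summary is efficiently computable from the other party's view. So the two-party form of condition 2 implies condition 1.

Conversely, condition 1 gives OT at the corresponding level. To encrypt $b$ to a commitment $y$, obfuscate the circuit that outputs $b$ on an opening of $y$ to $1$, and $0$ on all other inputs. An opening of $y$ to $0$ is a proof that the circuits for $b=0$ and $b=1$ are equivalent. So this encryption can be used in the protocol of Section 5, with single commitments in place of vectors.

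With OT, the parties securely evaluate the sanitizer of Theorem 11 [14]. Each view can be simulated from that party's rows and the summary, and so is IND-CDP. This gives the two-party form of condition 3, which implies that of condition 2. ◀

### 6.2 Open Problems

**Natural queries.** Like the families in the impossibility results of [10, 28, 29], ours perform cryptographic operations. We do not know whether a family of independent statistical interest requires obfuscation. Nor do our results settle the questions about AND and about the exact accuracy threshold raised in [17].

**The auxiliary assumption.** Theorem 6 uses NIWIs to make all valid rows agree. Theorem 13 avoids them, but restricts the number of rows and reaches only OT. Does an equivalence with iO hold from one-way functions alone?

**The additive privacy term.** We use a negligible $\delta$. Some bound on $\delta$ is necessary, since publishing four random rows is a non-trivial $(0,4/m)$-differentially private sanitizer for every family. Does $\delta=o(1/m)$ already imply fully secure obfuscation?

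## A Proof of Lemma 1

The construction adapts that of Gorbunov, Vaikuntanathan and Wee [16], with the roles of keys and ciphertexts exchanged as in [28].

**Parameters.** Let $\mathbb F=\mathrm{GF}(2^k)$, and view a message as a $0/1$ vector in $\mathbb F^{3k}$. Number bits from the most significant. On $0/1$ inputs, the indicator of $i\le t$ equals
$$h_i(t)=\prod_{a=1}^k(1+t_a+i_a)+\sum_{a:\,i_a=0}t_a\prod_{a'<a}(1+t_{a'}+i_{a'}).$$
So $g_i(A,B,t)=A+h_i(t)(B-A)$ extends $g_i$ to an efficiently computable polynomial map $\mathbb F^{3k}\to\mathbb F^k$ of degree at most $k+1$.

Let $n=k(k+1)+1$, and fix distinct nonzero $e_1,\dots,e_n\in\mathbb F$. Let $\ell=(3k+1)k$, the bit length of an element of $\mathbb F^{3k}\times\mathbb F$. A *cell* is a pair $(a,c)\in[n]\times[2n]$.

Let $\Phi(i,\theta,v,v',u)$ be the circuit that parses $u\oplus\theta$ as $(s,\rho)\in\mathbb F^{3k}\times\mathbb F$ and outputs $g_i(s)+v+\rho v'$.

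**Master key.** For each cell, $\sigma$ contains a pad $\theta\in\{0,1\}^\ell$, an outer encryption key $K$, and inner encryption keys $K_{h,b}$ for $h\in[\ell]$ and $b\in\{0,1\}$.

**$\mathsf{Key}(\sigma,i)$.** Choose uniform univariate polynomials $\xi_i,\zeta_i$ of degree less than $n$, with coefficients in $\mathbb F^k$ and constant term $0$. For each cell $(a,c)$, garble $\Phi$ afresh and form a package containing:

- the garbled circuit;
- the labels of the inputs $(i,\theta,\xi_i(e_a),\zeta_i(e_a))$;
- for all $h$ and $b$, the label of $u_h=b$ encrypted under $K_{h,b}$.

Output every package, encrypted under the outer key of its cell.

**$\mathsf{Enc}(\sigma,\mu)$.** Choose a uniform polynomial $P$ of degree at most $k$, with coefficients in $\mathbb F^{3k}$ and $P(0)=\mu$. Choose a uniform $\rho\in\mathbb F$. For each $a\in[n]$, choose a uniform $c\in[2n]$ and *open* the cell $(a,c)$. That is, output $c$, the outer key, the string $u=\theta\oplus(P(e_a),\rho)$, and the inner keys $K_{h,u_h}$ for $h\in[\ell]$.

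**$\mathsf{Dec}$.** Evaluate the garbled circuits of the opened cells. This gives the values at $e_1,\dots,e_n$ of
$$W_i=g_i\circ P+\xi_i+\rho\,\zeta_i.$$
This polynomial has degree less than $n$, so interpolation gives $W_i(0)=g_i(\mu)$. Every step is correct for all keys and coins, which proves item 1.

**Security.** Let the two ciphertexts use $(P_1,\rho_1)$ and $(P_2,\rho_2)$, and call the corresponding polynomials $W_{i,1}$ and $W_{i,2}$. Let $\Gamma$ be the set of $a$ for which both ciphertexts open the same cell. Then
$$\Pr[|\Gamma|>k]\le\binom n{k+1}(2n)^{-(k+1)}\le2^{-k},\qquad\Pr[\rho_1=\rho_2]=2^{-k}.$$
Fix the opened cells and $\rho_1\ne\rho_2$, with $|\Gamma|\le k$. These choices are independent of the messages. Make the following changes in all keys $i\in I$.

1. In unopened cells, replace the packages by zeros. Their outer keys are never revealed.
2. In cells opened once, replace the labels encrypted under the unrevealed inner keys by zeros.
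3. In cells opened once, simulate the garbled circuit and its remaining labels from its output, which is $W_{i,1}(e_a)$ or $W_{i,2}(e_a)$.

These are polynomially many indistinguishable changes. Afterwards, the pad of a cell opened once occurs only in its string $u$, so $u$ is uniform and independent of everything else.

A cell $(a,c)$ opened twice can be generated honestly from $P_1(e_a)$, $P_2(e_a)$ and the values $\xi_i(e_a),\zeta_i(e_a)$. Because $\rho_1\ne\rho_2$, the last two are determined by the linear equations
$$\xi_i(e_a)+\rho_b\,\zeta_i(e_a)=W_{i,b}(e_a)-g_i(P_b(e_a)),\qquad b=1,2.$$
The whole modified view can therefore be generated from
$$(P_1(e_a),P_2(e_a))_{a\in\Gamma}\qquad\text{and}\qquad(W_{i,1},W_{i,2})_{i\in I}.$$

The first tuple is uniform, since $|\Gamma|\le k$. The map $(\xi_i,\zeta_i)\mapsto(\xi_i+\rho_1\zeta_i,\ \xi_i+\rho_2\zeta_i)$ is a bijection. So, given $P_1$ and $P_2$, the $W_{i,b}$ are independent uniform polynomials of degree less than $n$ with constant terms $g_i(\mu_b)$.

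The modified view thus depends on the messages only through the values $g_i(\mu_1)$ and $g_i(\mu_2)$ for $i\in I$. This proves item 2. ◀
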